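# On the Exhaustiveness of Bregman Losses among All Prediction Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be an integrable random vector on an atomless probability space. The conditional expectation $E[X|\mathcal G]$ minimizes the expected value of every Bregman Loss Function (BLF) over the $\mathcal G$-measurable predictors, and essentially no other expected loss has this property [2]. We drop the assumption that predictors are judged by an expected loss. Let $R$ be any function of the predictor that is upper semicontinuous on the conditional expectations of $X$. It need not be additive, convex or law invariant. We prove that $E[X|\mathcal G]$ minimizes $R$ for every $\mathcal G$ if and only if recalibration never increases $R$ and, on calibrated predictors, $R$ is a nondecreasing function of the expected BLFs.

When optimality is required for all bounded $X$, two classes of criteria admit sharper descriptions. A continuous functional of a continuous nonnegative loss $F(X,Y)$, with $F(x,x)=0$, has the conditional expectation as its unique minimizer only if it is an increasing function of a single expected BLF. A continuous functional of the error $X-Y$ is minimized by the conditional expectation only if, on centered errors, it is a function of the covariance matrix.

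## 1 Introduction

Let $X$ be a random vector on $(\Omega,\mathcal F,P)$, to be predicted by someone who observes only a sub-$\sigma$-algebra $\mathcal G$. Every $\mathcal G$-measurable random vector $Y$, written $Y\in\mathcal G$, is a candidate. The usual choice is $E[X|\mathcal G]$, and the usual justification is an optimality property of the form

$$\operatorname*{argmin}_{Y\in\mathcal G}E[F(X,Y)]=E[X|\mathcal G].\tag{1}$$

Banerjee, Guo and Wang [2] proved, under smoothness assumptions, that (1) holds for all $X$ and $\mathcal G$ exactly when $F$ is a Bregman Loss Function (BLF), up to a function of $x$ alone. The result has its roots in Savage [14], and the smoothness assumptions were later weakened and removed [1, 10].

These characterizations take for granted that the quality of a predictor is the expected value of a loss. Many criteria in use are not of this kind. Examples are the area under the ROC curve, the determinant of the error covariance, a tail average of the loss, and the loss on the worst-served part of a population. Some of them are optimized by the conditional expectation and some are not. This leads to the general form of the question in [2]: *For which criteria, of any form, is $E[X|\mathcal G]$ the best predictor?*

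Particular criteria, such as the Gini index, have been compared with BLFs one at a time [6, 17]. It is also understood when one predictor beats another under all BLFs [9, 12]. In decision theory, Wakker [16] observed that departures from expected utility can make information harmful. We know of no characterization of the criteria under which the conditional expectation is optimal that goes beyond expected losses.

We give such a characterization. First, we show that BLFs remain exhaustive among all semicontinuous criteria (Theorem 3). Fix a single $X$. If $E[X|\mathcal G]$ minimizes a criterion for every $\mathcal G$, then the minimum value is a nondecreasing function of the expected BLFs of $E[X|\mathcal G]$. In particular it depends only on the distribution of $E[X|\mathcal G]$, although the criterion is free to treat different parts of $\Omega$ differently. Secondly, we replace the expectation on the left of (1) by an unknown continuous functional, and show that this produces nothing new: the criterion must be an increasing function of one expected BLF (Theorem 4). Thirdly, we determine the criteria that depend only on the error $X-Y$ (Theorem 5).

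The main tool is an approximation theorem for chains of conditional expectations (Theorem 2). Its closest precedent, and the source of the idea of using long chains of small steps, is the work of Cherny and Grigoriev [4]; see also [13]. They proved that risk measures which never increase under conditioning are law invariant, by approximately joining two equally distributed variables through iterated conditional expectations. Such iterates are in general not conditional expectations of the given $X$, so our hypothesis does not order them. We need a chain in which each member is the optimal predictor of the same $X$, even after its successor has been revealed.

## 2 Prediction Criteria

Throughout, $(\Omega,\mathcal F,P)$ is atomless, $X$ is an integrable $\mathbb R^d$-valued random variable, and almost surely equal variables are identified. A variable is *simple* if it takes finitely many values. A predictor $M$ is *calibrated* if $E[X|M]=M$. The calibrated predictors form the set

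$$\mathcal C\doteq\{E[X|\mathcal G]:\mathcal G\subset\mathcal F\}.$$

We call $E[X|Y]$ the *recalibration* of $Y$.

**Definition 1 (Criteria)** *A criterion is a function $R:\mathcal Y\to[-\infty,\infty]$, where $\mathcal Y$ is any set of $\mathbb R^d$-valued random variables containing $\mathcal C$. It is* consistent *if*

$$R(E[X|\mathcal G])\le R(Y)\quad\text{for every }\mathcal G\subset\mathcal F\text{ and every }\mathcal G\text{-measurable }Y\in\mathcal Y.$$

*It is* regular *if $\limsup_n R(M_n)\le R(M)$ whenever $M_n,M\in\mathcal C$ and $M_n\to M$ in probability.*

**Definition 2 (Bregman Risks)** *For a differentiable convex function $\phi$, put*

$$D_\phi(x,y)\doteq\phi(x)-\phi(y)-\langle x-y,\nabla\phi(y)\rangle,\qquad R_\phi(Y)\doteq E[D_\phi(X,Y)].$$

*When $\phi$ is strictly convex, $D_\phi$ is a BLF. Let $\Phi$ be the set of strictly convex, differentiable, Lipschitz functions on $\mathbb R^d$. For $M,M'\in\mathcal C$, we say that $M$* dominates *$M'$ if $R_\phi(M)\le R_\phi(M')$ for all $\phi\in\Phi$.*

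The Lipschitz condition serves only to keep the risks finite.

Table 1: Examples of criteria, for bounded $X$.

| Criterion | $R(Y)$ | Is $E[X\vert\mathcal G]$ optimal? |
|---|---|---|
| Bregman risk | $R_\phi(Y)$ | Yes |
| Worst excess risk | $\max_i\{R_{\phi_i}(Y)-c_i\}$ | Yes |
| Ranking error, $X$ binary | $1-\mathrm{AUC}(Y)$ | Yes |
| Generalized variance | $\det E[(X-Y)(X-Y)^T]$ | Yes |
| Tail average of a loss | $\mathrm{CVaR}_\alpha(F(X,Y))$ | See Remark 3 |
| Worst-group loss | $\max_i E[F(X,Y)\vert A_i]$ | See Remark 3 |

**Example 1:** Let $X\in\{0,1\}$ have mean $p\in(0,1)$, and let $\mathrm{AUC}(Y)$ be the area under the ROC curve, with ties counted one half. The criterion $1-\mathrm{AUC}$ is consistent by the Neyman–Pearson lemma. It is discontinuous at predictors with ties. However, for $M\in\mathcal C$ with an independent copy $\tilde M$,

$$\mathrm{AUC}(M)=\frac12+\frac{E|M-\tilde M|}{4p(1-p)},$$

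so the criterion is regular. This is why Definition 1 asks for semicontinuity only on $\mathcal C$. ■

Dominance is the convex order. For $d=1$ this is in [12].

**Lemma 1** *For $\phi\in\Phi$ and $M\in\mathcal C$ we have $R_\phi(M)=E\phi(X)-E\phi(M)$, and $R_\phi$ is continuous on $\mathcal C$ under convergence in probability. Moreover, $M$ dominates $M'$ if and only if $E\psi(M')\le E\psi(M)$ for all convex $\psi:\mathbb R^d\to\mathbb R$.*

*Proof:* Calibration gives $E\langle X-M,\nabla\phi(M)\rangle=0$, and hence the formula. Since $\mathcal C$ is uniformly integrable, convergence in probability within $\mathcal C$ is convergence in $\mathbb L^1$, which gives the continuity. A Lipschitz convex function is approximated by members of $\Phi$ if we mollify it and add $\epsilon\sqrt{1+\|x\|^2}$. Every finite convex function is an increasing limit of Lipschitz convex functions. The last assertion follows. ■

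We use two classical facts.

**Lemma 2 (Dvoretzky, Wald and Wolfowitz [8])** *On an atomless finite measure space, let $Z$ be an integrable function with values in a Euclidean space, and let $h_1,\dots,h_k\ge0$ be measurable with sum $1$. Then there is a measurable partition $A_1,\dots,A_k$ with $\int_{A_j}Z=\int Zh_j$ for every $j$.*

**Lemma 3 (Strassen [15])** *If $M,M'$ are integrable random vectors and $E\psi(M')\le E\psi(M)$ for all convex $\psi$, then on some probability space there are $\xi,\xi'$, with the laws of $M,M'$ respectively, such that $E[\xi|\xi']=\xi'$.*

## 3 Chains of optimal predictors

We first record the easy half of the characterization. We then prove the approximation theorem on which the other half rests.

**Theorem 1 (Optimality Property)** *Let $\Psi:\mathbb R^\Phi\to[-\infty,\infty]$ be nondecreasing for the coordinatewise order, and suppose that*

$$R(Y)\ \ge\ R(E[X|Y])\ =\ \Psi\Big(\big(R_\phi(E[X|Y])\big)_{\phi\in\Phi}\Big)\qquad\text{for all }Y\in\mathcal Y.\tag{2}$$

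*Then $R$ is consistent.*

*Proof:* Let $Y\in\mathcal G$, $M\doteq E[X|\mathcal G]$ and $N\doteq E[X|Y]$. Then $N=E[M|Y]$, so $M$ dominates $N$ by Jensen's inequality. Since $E[X|M]=M$, (2) gives $R(M)\le R(N)\le R(Y)$. ■

For $M,N\in\mathcal C$, write

$$M\to N\quad\text{if}\quad E[X|M,N]=M.$$

In the language of forecasting, $M$ encompasses $N$ [5]. We say that $N$ is *reachable* from $M$ if there is a finite chain $M\to\cdots\to N$ in $\mathcal C$. Taking $\mathcal G$ to be generated by two consecutive members of the chain, we see that

$$R(M)\le R(N)\quad\text{if $R$ is consistent and $N$ is reachable from $M$.}\tag{3}$$

**Theorem 2 (Approximation in Probability)** *Let $M,M'\in\mathcal C$. Then $M$ dominates $M'$ if and only if $M'$ is a limit in probability of predictors reachable from $M$.*

*Proof:* The "if" part follows from (3), applied to $R_\phi$, and Lemma 1. The converse takes four steps. We reduce to simple predictors with a common law, describe chains by linear data, construct one large move, and finally carry out that move in many small installments.

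**Step 1:** Let $M$ dominate $M'$, and choose finite $\sigma$-algebras $\mathcal H_n$ increasing to $\sigma(M')$. The predictors $E[X|\mathcal H_n]=E[M'|\mathcal H_n]$ are simple, are dominated by $M$, and converge to $M'$. We may therefore assume that $M'$ takes distinct values $y_1,\dots,y_k$ with positive probabilities $p_1,\dots,p_k$.

With $\xi,\xi'$ as in Lemma 3, put $h_j(z)\doteq P(\xi'=y_j|\xi=z)$. Then

$$E[(1,M)h_j(M)]=p_j(1,y_j).$$

Let $S$ be the countable set of atoms of the law of $M$. On $\{M\notin S\}$ the restriction of $P$ to $\sigma(M)$ is atomless. Apply Lemma 2 there, within $\sigma(M)$, to the function $(1,M)$ and the weights $h_j(M)$. On each event $\{M=z\}$ with $z\in S$, apply Lemma 2, within $\mathcal F$, to $(1,X)$ and the constant weights $h_j(z)$. Together these give a partition $A_1,\dots,A_k$ of $\Omega$ such that

$$E[(1,M)1_{A_j}]=p_j(1,y_j),\qquad E[(X-M)1_{A_j}1_G]=0\quad\text{for all }G\in\sigma(M).$$

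Hence $N\doteq\sum_jy_j1_{A_j}$ is calibrated, has the law of $M'$, and satisfies $M\to N$.

We replace $M$ by $N$, and translate so that $EX=0$. From now on,

$$A_j=\{M=y_j\},\qquad A_j'=\{M'=y_j\},\qquad P(A_j)=P(A'_j)=p_j.$$

**Step 2:** Let $\mathcal A$ be the finite $\sigma$-algebra $\sigma(M,M')$. A *portion at level* $y\in\mathbb R^d$ is an $\mathcal A$-measurable function $f\ge0$ with $E[(X-y)f]=0$. A *state* is a family $\mathbf f=(f_y)_{y\in\mathbb R^d}$ in which $f_y$ is a portion at level $y$ and only finitely many $f_y$ are nonzero. Its *total* is the function $|\mathbf f|\doteq\sum_yf_y$ on $\Omega$. Families are added and compared entry by entry. We write $[f]_y$ for the family with entry $f$ at $y$ and zero elsewhere.

For two states, a *move* $\mathbf f\Rightarrow\mathbf f'$ is a finite array $(\pi_{yz})$, where $\pi_{yz}$ is a portion at level $y$, such that

$$\sum_z\pi_{yz}=f_y,\qquad\sum_y\pi_{yz}=f'_z.$$

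Moves preserve totals. They can be added and multiplied by positive constants, and every state moves to itself.

Suppose that we have moves

$$\mathbf f^{-1}\doteq\sum_j[1_{A_j}]_{y_j}\ \Rightarrow\ \mathbf f^0\ \Rightarrow\ \cdots\ \Rightarrow\ \mathbf f^n.\tag{4}$$

We claim that there is a predictor $M_n$, reachable from $M$, with

$$P(M_n=y\,|\,\mathcal A)=f^n_y\quad\text{for all }y.\tag{5}$$

Let $\pi^l$ be the array of the move $\mathbf f^l\Rightarrow\mathbf f^{l+1}$. On an atom $C$ of $\mathcal A$, each $\mathbf f^l$ is a probability vector, and $\pi^l$ is a coupling of $\mathbf f^l$ and $\mathbf f^{l+1}$. Gluing these couplings into a Markov chain gives a finitely supported law $\mu_C$ on paths $\zeta=(z_{-1},\dots,z_n)$. By Lemma 2, $C$ can be partitioned into events $C_\zeta$ with

$$E[(1,X)1_{C_\zeta}]=\mu_C(\zeta)\,E[(1,X)1_C].$$

Put $M_l\doteq z_l$ on $C_\zeta$. Then $M_{-1}=M$, and (5) holds. Furthermore,

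$$E[(X-y)1_{\{M_l=y\}}]=E[(X-y)f^l_y]=0,$$

$$E[(X-y)1_{\{M_l=y,\,M_{l+1}=z\}}]=E[(X-y)\pi^l_{yz}]=0.$$

Thus each $M_l$ is calibrated and $M_l\to M_{l+1}$, which proves the claim.

**Step 3:** Fix an integer $m\ge2$ with $t\doteq1/m\le\min_jp_j$. For $-t\le s\le1$, define

$$e_j(s)\doteq1-s+\frac{s}{p_j}1_{A_j},\qquad\mathbf e_j(s)\doteq[e_j(s)]_{sy_j}.$$

We have $e_j(s)\ge0$, $Ee_j(s)=1$ and $E[Xe_j(s)]=sy_j$, so $\mathbf e_j(s)$ is a state. Also $e_j(s)\ge t$ for $0\le s\le1-t$. Next define

$$g_j\doteq(1-t)^2\,(1_{A'_j}-1_{A_j}).$$

Since $M$ and $M'$ are calibrated and equally distributed,

$$Eg_j=0,\qquad E[Xg_j]=0,\qquad|g_j|\le1,\qquad\sum_jg_j=0.\tag{6}$$

In particular, adding $g_j$ to a portion does not disturb its level. We will pass $g_j$ along a fine grid of levels from $0$ to $(1-t)y_j$.

Let $q$ be a positive integer. For $-q\le i\le mq$, put

$$s_i\doteq\frac i{mq},\qquad w_i\doteq m\min\Big\{1,\frac{i+q}q,\frac{mq-i}q\Big\},\qquad\gamma_i\doteq1_{\{1\le i\le(m-1)q\}}.$$

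If $\gamma_i=1$, then $w_i=m$ and $0\le s_{i-1}\le1-t$, so that

$$w_ie_j(s_{i-1})\ge1\ge|g_j|.\tag{7}$$

Since $e_j(s)$ is affine in $s$, merging two portions gives, for $-q<i<mq$, the move

$$w_i\mathbf e_j(s_{i-1})+\gamma_i[g_j]_{s_{i-1}y_j}+w_i\mathbf e_j(s_{i+1})\ \Rightarrow\ 2w_i\mathbf e_j(s_i)+\gamma_i[g_j]_{s_iy_j}.$$

Both sides are states, by (6) and (7). Let $\alpha\Rightarrow\beta$ be the sum of these moves over all $i$ and $j$. Let $\alpha_0$ be the state obtained from $\alpha$ by omitting the terms in $g_j$. Its entries are $\sigma(M)$-measurable, and $\alpha\le2\alpha_0$ by (7).

We now compute $\beta-\alpha$, with $w_i\doteq0$ outside the stated range. The term $\mathbf e_j(s_i)$ has coefficient $2w_i-w_{i-1}-w_{i+1}$. This equals $m/q$ when $s_i\in\{0,1-t\}$, equals $-m/q$ when $s_i\in\{-t,1\}$, and vanishes otherwise. The terms in $g_j$ telescope to $[g_j]_{(1-t)y_j}-[g_j]_0$, and $\sum_j[g_j]_0=0$ by (6). Therefore

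$$\beta-\alpha=\mathbf b-\mathbf a,\tag{8}$$

where $\mathbf a$ and $\mathbf b$ are the states

$$\mathbf a\doteq\sum_j\big[t(1-t)p_j+(1-t)^21_{A_j}\big]_{(1-t)y_j}+\frac mq\sum_j\big(\mathbf e_j(-t)+\mathbf e_j(1)\big),$$

$$\mathbf b\doteq\sum_j\big[t(1-t)p_j+(1-t)^21_{A'_j}\big]_{(1-t)y_j}+\frac mq\sum_j\big(\mathbf e_j(0)+\mathbf e_j(1-t)\big).$$

**Step 4:** The total of $\alpha$ may be far larger than $1$, so the move $\alpha\Rightarrow\beta$ cannot be made at once. We use a small multiple of it repeatedly.

The first sum in $\mathbf a$ has total $1-t$. Choose $q$ so large that $|\mathbf a|\le1-t/2$, and then $n$ so large that $(2/n)|\alpha_0|\le t/2$. The function $h\doteq1-|\mathbf a|-(2/n)|\alpha_0|$ is nonnegative and constant on each $A_j$. Define the states

$$\mathbf c\doteq\frac2n\alpha_0+\sum_j[h1_{A_j}]_{y_j},\qquad\mathbf f^l\doteq\Big(1-\frac ln\Big)\mathbf a+\frac ln\,\mathbf b+\mathbf c,\quad0\le l\le n.$$

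The state $\mathbf f^0$ has total $1$ and $\sigma(M)$-measurable entries. Hence $\pi_{y_jz}\doteq1_{A_j}f^0_z$ is a move $\mathbf f^{-1}\Rightarrow\mathbf f^0$. Since $\mathbf c\ge\alpha/n$, each $\mathbf f^l-\alpha/n$ is a state. By (8), for $0\le l<n$,

$$\mathbf f^l=\Big(\mathbf f^l-\frac\alpha n\Big)+\frac\alpha n\ \Rightarrow\ \Big(\mathbf f^l-\frac\alpha n\Big)+\frac\beta n=\mathbf f^{l+1}.$$

We have obtained a sequence of the form (4). Because $\mathbf f^n\ge\mathbf b$, the reachable predictor $M_n$ in (5) satisfies

$$P\big(M_n=(1-t)M'\big)=\sum_jE\big[1_{A'_j}f^n_{(1-t)y_j}\big]\ge(1-t)^2.$$

Letting $m\to\infty$ gives reachable predictors that converge to $M'$ in probability. ■

## 4 Exhaustiveness of BLFs among all criteria

We begin with the general result, in which $X$ is fixed and the criterion has no prescribed form. We then treat criteria built on a loss (Theorem 4) and criteria built on the error (Theorem 5).

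**Theorem 3 (General Criteria)** *A regular criterion $R$ is consistent if and only if it satisfies (2) for some nondecreasing $\Psi$. In particular, a regular consistent criterion takes the same value at any two calibrated predictors with the same law.*

*Proof:* Sufficiency is Theorem 1. Let $R$ be regular and consistent, and let $M$ dominate $M'$. By Theorem 2, there are predictors $N_n$, reachable from $M$, that converge to $M'$ in probability. By (3) and regularity,

$$R(M)\le\limsup_nR(N_n)\le R(M').\tag{9}$$

For $v\in\mathbb R^\Phi$, define

$$\Psi(v)\doteq\inf\{R(N):N\in\mathcal C,\ R_\phi(N)\ge v_\phi\text{ for all }\phi\in\Phi\},$$

with $\inf\emptyset=\infty$. This function is nondecreasing, and (9) shows that $R(M)=\Psi((R_\phi(M))_\phi)$ for all $M\in\mathcal C$. The inequality in (2) is consistency for $\mathcal G=\sigma(Y)$. The last assertion follows from Lemma 1. ■

**Remark 1** The set $\Phi$ is closed under multiplication by positive constants. Hence $\sup_\phi\{R_\phi(M)-R_\phi(N)\}$ is $0$ if $M$ dominates $N$, and is $\infty$ otherwise. For real-valued $R$, (9) therefore gives

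$$R(M)=\min_{N\in\mathcal C}\ \sup_{\phi\in\Phi}\ \big\{E[D_\phi(X,M)]+c_{N,\phi}\big\},\qquad M\in\mathcal C,$$

where $c_{N,\phi}\doteq R(N)-R_\phi(N)$. Thus, on $\mathcal C$, every real-valued regular consistent criterion is a min-max of expected BLFs plus constants. Off $\mathcal C$, Theorem 1 shows that the inequality in (2) is the only restriction.

**Remark 2** Neither regularity nor the absence of atoms can be dropped. Let $X$ and $1_A$ be independent fair coins. Let $M$ equal $X$ on $A$ and $1/2$ off $A$, and define $M'$ in the same way with $A^c$ in place of $A$. These predictors are calibrated and have the same law. A step $N\to N'$ with $N'\ne N$ strictly increases $R_\phi$ [2, Theorem 1], so $M$ is not reachable from $M'$.

Let $R$ be $0$ at the predictors from which $M$ is reachable, and $1$ elsewhere. Then $R$ is consistent, because $E[X|\mathcal G]\to Y$ for every calibrated $Y\in\mathcal G$. Yet $R(M)\ne R(M')$. On the four-point space generated by the two coins, $\mathcal C$ is finite, and this $R$ is also regular.

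The characterization of expected losses is a short consequence of Theorem 3. It is known [2, 10], but we need the following local form.

**Corollary 1** *Let $K\subset\mathbb R^d$ be a closed ball centered at $0$, with interior $U$. Let $H:K\times K\to\mathbb R$ be continuous with $H(x,x)=0$. Suppose that*

$$EH(X,EX)\le EH(X,y)\quad\text{for all simple $K$-valued $X$ and all $y\in K$.}\tag{10}$$

*Then $\phi\doteq H(\cdot,0)$ is convex and continuously differentiable on $U$, and $H=D_\phi$ on $U\times U$. If (10) is strict for $y\ne EX$, then $\phi$ is strictly convex on $U$.*

*Proof:* For simple $K$-valued $X$, the criterion $EH(X,Y)$ on $K$-valued predictors is regular. It is consistent, by (10) applied to conditional laws.

Fix $y,z,a,a'\in U$ and $\lambda\in[0,1]$, and put $\nu\doteq\lambda\delta_a+(1-\lambda)\delta_{a'}-\delta_{\lambda a+(1-\lambda)a'}$. Choose finitely supported laws $\mu_y,\mu_z$ on $K$, with means $y,z$, that both charge every point of the support of $\nu$. For small $\epsilon\ge0$,

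$$\tfrac12(\mu_y+\epsilon\nu)\otimes\delta_y+\tfrac12(\mu_z-\epsilon\nu)\otimes\delta_z$$

is the law of a pair $(X,M_\epsilon)$ with $M_\epsilon$ calibrated. Neither marginal depends on $\epsilon$, and the same simple $X$ can be used for all $\epsilon$. Theorem 3 gives $\int(H(x,y)-H(x,z))\,\nu(dx)=0$. Hence $H(\cdot,y)-H(\cdot,z)$ is affine on $U$.

Taking $z=0$ and using $H(y,y)=0$, we obtain

$$H(x,y)=\phi(x)-\phi(y)-\langle x-y,\xi(y)\rangle$$

with $\xi$ continuous. Constant $X$ in (10) gives $H\ge0$, so $\phi$ is convex. In the strict case $H>0$ off the diagonal, so $\phi$ is strictly convex. Finally,

$$0\le H(x,y)\le H(x,y)+H(y,x)=\langle x-y,\xi(x)-\xi(y)\rangle=o(\|x-y\|)$$

as $x\to y$. Thus $\nabla\phi=\xi$. ■

We now regard both the loss and the way it is averaged as unknown. Let $F:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ be continuous with $F(x,x)=0$, and let the interval $I$ be its range. Let $\rho$ be a real function on the random variables that take values in some compact subset of $I$. We call $\rho$ *continuous* if $\rho(L_n)\to\rho(L)$ whenever $L_n\to L$ in probability with all values in one compact subset of $I$. We assume neither monotonicity nor law invariance of $\rho$.

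**Theorem 4 (Criteria Built on a Loss)** *Let $F$ be as above and let $\rho$ be continuous. The following are equivalent.*

*(i) For all bounded $X$ and all $\mathcal G$, $E[X|\mathcal G]$ is the unique minimizer of $\rho(F(X,Y))$ over bounded $Y\in\mathcal G$.*

*(ii) There are a strictly convex, differentiable $\phi:\mathbb R^d\to\mathbb R$ and continuous, strictly increasing functions $u:I\to[0,\infty)$ and $g:[0,\infty)\to\mathbb R$ such that*

$$u(F(x,y))=D_\phi(x,y)\quad\text{for all }x,y,\qquad\rho(L)=g(E[u(L)])\quad\text{for all }L.$$

*In this case $\rho(F(X,Y))=g(E[D_\phi(X,Y)])$ for all bounded $X$ and $Y$.*

Besides Theorem 3, the proof uses the following representation theorem.

**Lemma 4 (Dubra, Maccheroni and Ok [7])** *Let $\preceq$ be a reflexive, transitive relation on the Borel probability measures on a compact metric space, with a graph that is closed under weak convergence. Suppose that $\tau\preceq\tau'$ implies $s\tau+(1-s)\kappa\preceq s\tau'+(1-s)\kappa$ for all $\kappa$ and all $s\in[0,1]$. Then there is a set $\mathcal U$ of continuous functions such that $\tau\preceq\tau'$ if and only if $\int u\,d\tau\le\int u\,d\tau'$ for all $u\in\mathcal U$.*

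*Proof:* (of Theorem 4) That (ii) implies (i) is [2, Theorem 1]. Assume (i). Taking $X$ constant shows that $F(x,y)>0$ for $x\ne y$. We first obtain law invariance on a class of losses, then produce a family of functions $u$, then show that these functions are proportional, and finally identify $\rho$.

**Step 1:** Call a pair $W=(X,Y)$ of simple random vectors *calibrated* if $E[X|Y]=Y$. We show that, for such pairs, $\rho(F(W))$ depends only on the law of $W$.

Suppose that $W=(x,y)$ on an event $A$, and $W=(0,0)$ on a disjoint event $C$ of the same probability. Make three changes in turn:

1. Replace $(0,0)$ by $(x,x)$ on $C$.
2. Exchange the values of $Y$ on $A$ and $C$.
3. Replace $(x,x)$ by $(0,0)$ on $A$.

The pair remains calibrated throughout. The first and third changes do not affect the loss. The second affects neither $X$ nor the law of $Y$, so it preserves $\rho(F(W))$ by Theorem 3. We have thus transferred the value $(x,y)$ from $A$ to $C$, leaving $(0,0)$ on $A$, without changing $\rho(F(W))$.

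Now let $W,W'$ be calibrated pairs with the same law. Reset both to $(0,0)$ on an event $C$ of small positive probability that is independent of $(W,W')$. They remain calibrated and equally distributed, and by continuity it suffices to treat the modified pairs.

Consider two disjoint events outside $C$, of equal probability at most $P(C)$, on each of which $W$ is constant. Three transfers, using a part of $C$ as temporary storage, exchange the values of $W$ on these events. Finitely many such exchanges turn $W$ into $W'$. Indeed, for a value $w$, the events $\{W=w\ne W'\}$ and $\{W\ne w=W'\}$ have equal probability. Cutting them into small matching pieces and exchanging gives $\{W=w\}=\{W'=w\}$, after which we proceed to the next value. Hence $\rho(F(W))=\rho(F(W'))$.

Call a law *attainable* if it is the law of $F(W)$ for a calibrated pair $W$. As $\Omega$ is atomless, every $L$ with that law equals $F(W')$ for some $W'$ distributed as $W$. Therefore $\rho(L)$ depends only on the law of $L$ whenever this law is attainable.

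**Step 2:** Fix a closed ball $K$ centered at $0$, with interior $U$, and let $b\doteq\max_{K\times K}F=F(x_1,y_1)>0$. We claim that there are $c\in(0,1]$ and $\ell_0\in[0,b]$ with the following property:

$(*)$ *For every finitely supported law $\tau$ on $[0,b]$ and every $c'\in[0,c]$, the measure $c'\tau+(1-c)\delta_{\ell_0}$ is a multiple of an attainable law.*

To see this, put $f(t)\doteq F(y_1+t(x_1-y_1),y_1)$. For each $\ell\in[0,b]$, choose $t(\ell)\in[0,1]$ with $f(t(\ell))=\ell$. Let $\ell_0\doteq\min\{b,f(-1)\}>0$, and choose $t_-<0<t_+$ with $f(t_\pm)=\ell_0$. Take $c\in(0,1)$ with $c\le(1-c)|t_-|$. Place mass $c'\tau(\{\ell\})$ at each $t(\ell)$. The further mass $1-c$ can then be divided between $t_-$ and $t_+$ so that the first moment vanishes. After normalization, this is the law of a centered variable $T$. The pair $(y_1+T(x_1-y_1),y_1)$ proves $(*)$.

For an arbitrary law $\tau$ on $[0,b]$, define $r(\tau)\doteq\rho(L)$, where $L$ has law $c\tau+(1-c)\delta_{\ell_0}$. For finitely supported $\tau$ this is unambiguous, by Step 1. For general $\tau$ it is unambiguous by continuity, since we may compose $L$ with finite-valued maps of $[0,b]$ into itself that fix $\ell_0$ and converge uniformly to the identity. Realizing laws by their quantile functions shows that $r$ is weakly continuous.

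Consider the expected utility core of $r$, in the sense of [3]:

$$\tau\preceq\tau'\iff r(s\tau+(1-s)\kappa)\le r(s\tau'+(1-s)\kappa)\ \text{ for all }s\in[0,1]\text{ and all laws }\kappa\text{ on }[0,b].$$

This relation satisfies the hypotheses of Lemma 4. Let $\mathcal U\subset C[0,b]$ represent it, normalized by $u(0)=0$.

Let $X$ be simple and $K$-valued, let $y\in K$, and let $\tau,\tau'$ be the laws of $F(X,EX)$ and $F(X,y)$. We claim that $\tau\preceq\tau'$. By continuity it suffices to consider finitely supported $\kappa$.

Take an event $A$ of probability $cs$. On $A$, place a copy of $X$ together with the prediction $EX$. On $A^c$, use $(*)$ to place a calibrated pair whose loss has distribution $c(1-s)\kappa+(1-c)\delta_{\ell_0}$. The resulting predictor is the conditional expectation given itself and $1_A$. Changing it to $y$ on $A$ gives a competitor that is measurable for the same $\sigma$-algebra. Hence (i) yields the inequality that defines $\tau\preceq\tau'$. If $y\ne EX$, this inequality is strict at $s=1$, so $\tau'\not\preceq\tau$.

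It follows that $H=u\circ F$ satisfies (10) for every $u\in\mathcal U$. Let $(u_i)_{i\ge1}$ be dense in $\mathcal U$, and put

$$u_0\doteq\sum_{i\ge1}\frac{2^{-i}u_i}{1+\|u_i\|_\infty}.$$

Then $u_0\circ F$ satisfies (10) strictly for $y\ne EX$. By Corollary 1, on $U\times U$ each $u\circ F$ has the form $D_\phi$, and $u_0\circ F=D_{\phi_0}$ with $\phi_0$ strictly convex.

**Step 3:** For distinct $x,y\in U$, the function $D_{\phi_0}(\cdot,y)$ increases strictly along the segment from $y$ to $x$. So $F(\cdot,y)$ is injective on this segment. Being continuous, nonnegative and zero at $y$, it also increases strictly. Hence $u_0$ is strictly increasing on $[0,F(x,y)]$, and therefore on $[0,b]$.

Let $u\in C[0,b]$ satisfy $u\circ F=D_\phi$ on $U\times U$, with $\phi$ convex and continuously differentiable. We show that $u$ is a nonnegative multiple of $u_0$. With $h\doteq u\circ u_0^{-1}$, we have $D_\phi=h(D_{\phi_0})$. Restrict $\phi$ and $\phi_0$ to a chord of $U$, identified with an open interval. For $x\ne y$, the derivative of $D_{\phi_0}(x,y)$ in $x$ is nonzero. By the inverse function theorem, $h$ is differentiable at $D_{\phi_0}(x,y)$, and

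$$h'(D_{\phi_0}(x,y))=\frac{\phi'(x)-\phi'(y)}{\phi_0'(x)-\phi_0'(y)}.\tag{11}$$

The right side is a difference quotient of the nondecreasing function $\psi\doteq\phi'\circ(\phi_0')^{-1}$. Choose $y$ such that $\psi$ is differentiable at $\phi_0'(y)$, and let $x\to y$. This shows that $\lambda\doteq\lim_{s\downarrow0}h'(s)$ exists and lies in $[0,\infty)$. Letting $x\to y$ in (11) for arbitrary $y$ now gives $\psi'\equiv\lambda$. Thus $D_\phi=\lambda D_{\phi_0}$ on the chord. Since $\lambda$ does not depend on the chord, $u=\lambda u_0$.

In particular, the functions $u_0$ obtained from larger and larger balls agree up to positive factors. After normalization they define one continuous, strictly increasing function $u$ on $I$. It satisfies $u\circ F=D_\phi$ everywhere, where $\phi\doteq u(F(\cdot,0))$ is strictly convex and differentiable.

**Step 4:** For each $y$, the function $D_\phi(\cdot,y)$ increases from $0$ to $\infty$ along every ray from $y$. Hence $u(I)=[0,\infty)$, and $F(\cdot,y)$ takes every value of $I$ on each of two opposite rays. It follows that every finitely supported law on $I$ is attainable, so $(*)$ holds with $c=1$.

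Repeat Step 2 with $c=1$. By Step 3, the resulting set $\mathcal U$ consists of nonnegative multiples of $u$. Therefore $E[u(L)]\le E[u(L')]$ implies $\rho(L)\le\rho(L')$ for variables with values in $[0,b]$. The ball being arbitrary, $\rho(L)=g(E[u(L)])$ for a nondecreasing function $g$. Constant $L$ show that $g$ is continuous.

Finally, let $0\le s<s'$. Choose $z$ with $D_\phi(z,0)=s'-s$, and choose $X$ with at most two values, with mean $z$ and with $D_\phi(X,z)=s$. Then $E[D_\phi(X,0)]=s'$. Uniqueness in (i) gives $g(s)<g(s')$. ■

**Remark 3** The functionals $\rho$ in (ii) are law invariant and strictly monotone. A tail average $\mathrm{CVaR}_\alpha$ with $0<\alpha<1$ is not strictly monotone. A maximum of averages over two or more disjoint groups is not law invariant. For these functionals, no continuous nonnegative loss with $F(x,x)=0$ makes the conditional expectation the unique best predictor of every bounded $X$.

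The last theorem concerns criteria that see the whole error vector. Its proof uses a second chain of small steps, modeled on the fact that orthogonally increasing functions on an inner product space increase with the norm [11].

**Theorem 5 (Criteria Built on the Error)** *Let $Q$ be a real function on the bounded $\mathbb R^d$-valued random variables, continuous along uniformly bounded sequences that converge in probability. Then $E[X|\mathcal G]$ minimizes $Q(X-Y)$ over bounded $Y\in\mathcal G$, for all bounded $X$ and all $\mathcal G$, if and only if*

$$Q(Z)\ \ge\ Q(Z-EZ)\ =\ g(\operatorname{Cov}Z)\qquad\text{for all }Z,\tag{12}$$

*where $g$ is nondecreasing for the semidefinite order.*

*Proof:* If $M=E[X|\mathcal G]$ and $Y\in\mathcal G$, then $\operatorname{Cov}(X-Y)=\operatorname{Cov}(X-M)+\operatorname{Cov}(M-Y)$, and $X-M$ is centered. This proves sufficiency.

Conversely, the trivial $\sigma$-algebra gives the inequality in (12). Taking $X=Z$, $\mathcal G=\sigma(\Delta)$ and $Y=-\Delta$ gives

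$$Q(Z)\le Q(Z+\Delta)\quad\text{whenever }E[Z|\Delta]=0.\tag{13}$$

**Step 1:** Let $Z,Z'$ be simple, centered and independent, with the same covariance. Fix $n$, put $\theta\doteq\pi/2$, and define real numbers $a_k,b_k$ by $a_k+\mathrm ib_k=(1+\mathrm i\theta/n)^k$ for $0\le k\le n$. Set

$$z_k\doteq a_kZ+b_kZ',\qquad v_k\doteq\theta(a_kZ'-b_kZ).$$

Then $z_{k+1}=z_k+v_k/n$, $Ez_k=0$ and $E[z_kv_k^T]=0$. All coordinates $v_{k,j}$ are bounded in absolute value by a constant $C>0$ that does not depend on $k$ or $n$.

Let $\eta_0,\dots,\eta_{n-1}$ be conditionally independent given $(Z,Z')$, with $\eta_k$ equal to $\pm dC$ times the $j$th unit vector with conditional probability $(1\pm v_{k,j}/C)/(2d)$. Such variables exist because $(Z,Z')$ is simple and $\Omega$ is atomless. Their conditional means are $v_k$. Hence

$$Z_k\doteq Z+(\eta_0+\dots+\eta_{k-1})/n$$

has conditional mean $z_k$. By conditional independence, the integral of $Z_k$ over the event that $\eta_k$ takes a given value is

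$$\frac1{2d}E\big[z_k(1\pm v_{k,j}/C)\big]=0.$$

Thus $E[Z_k|\eta_k]=0$, and $n$ applications of (13) give $Q(Z)\le Q(Z_n)$. As $n\to\infty$, the variables $Z_n$ remain uniformly bounded, $E\|Z_n-z_n\|^2\le(dC)^2/n$, and $z_n\to Z'$ uniformly. Hence $Q(Z)\le Q(Z')$, and equality holds by symmetry.

**Step 2:** Any two simple centered variables with the same covariance $\Sigma$ can be compared through a third one that is independent of both. So $Q$ has a common value $g(\Sigma)$ on all of them. Taking $\Delta$ simple, centered and independent of $Z$ in (13) shows that $g$ is nondecreasing.

Finally, let $Z$ be bounded and centered, with covariance $\Sigma$. Approximate it uniformly by simple centered variables $V_k$ with values in the range of $\Sigma$, and let $\Sigma_k$ be their covariances. For large $k$, $\Sigma_k$ is invertible on that range. The variables $\Sigma^{1/2}\Sigma_k^{-1/2}V_k$ have covariance $\Sigma$ and converge uniformly to $Z$. Therefore $Q(Z)=g(\Sigma)$. ■

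## 5 Conclusion

We have characterized all regular criteria under which the conditional expectation is an optimal predictor. The special role of BLFs survives when the expected-loss form is abandoned. If one calibrated predictor is at least as good as another under every BLF, then it is at least as good under every regular consistent criterion. For $d=1$, the Murphy diagrams of [9] therefore decide dominance between calibrated predictors for this whole class. Theorem 4 adds that a continuous risk-averse or group-sensitive treatment of a loss cannot keep the conditional expectation uniquely optimal, unless it ranks predictors exactly as one expected BLF does.

Finite dimensionality enters the proof of Theorem 2 through Lemma 2, which removes the need for external randomization and fails for integrands with values in a general Banach space. We do not know whether Theorem 3 holds for such $X$ on every atomless space.

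Theorem 3 concerns a single $X$, whereas Theorem 4 assumes optimality for all bounded $X$. Some assumption of this kind is needed. For a single binary $X$, the loss $|X-Y|$ determines a $[0,1]$-valued predictor $Y$, so every criterion on such predictors is built on that loss. It remains open whether one $X$ with a positive density already forces a criterion built on a loss to be a function of a single expected BLF on calibrated predictors.
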